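# Random initialization squares the time for which the NTK approximation is valid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boix-Adserà and Littwin proved that a model rescaled by a factor $\alpha$ and trained with the square loss follows its neural tangent kernel (NTK) approximation up to time of order $\alpha$, and that this is optimal in the worst case. We show that under Gaussian initialization the approximation lasts until time of order $\alpha^2$ for every polynomial model, and for every analytic model up to logarithms. For polynomial models, our bound depends on the model only through its degree and the number of NTK eigenvalues above the inverse training time, and the resulting horizon is tight in all parameters. For models with $q$ bounded derivatives, the sharp horizon is $\alpha^{2-2/q}$. We also find the dynamics that replace the NTK approximation at a singular initialization.

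## 1 Introduction

The NTK approximation [3] replaces a neural network by its linearization in the weights, which turns training into a kernel method. The usual justification is that the weights barely move. In the lazy training setting of Chizat, Oyallon and Bach [2], where the model is multiplied by a large factor $\alpha$, the weights barely move until time $T\approx\alpha^2$.

The guarantees for the approximation stop much earlier. Without a conditioning assumption, [2] reaches $T\approx\sqrt\alpha$. Boix-Adserà and Littwin [1] reach $T\approx\alpha$, and give an example in which the approximation fails at that time. They close by asking what the dynamics look like beyond it.

Their example starts at distance about $T^{-1/2}$ from a critical point of the model. Networks, however, are initialized at random. This leads to our question:

> *For how long is the NTK approximation valid when the initial weights are random?*

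### 1.1 The lazy training setting and the bound of [1]

**Rescaling the model.** Let $h:\mathbb R^p\to\mathcal F$ be a model with locally Lipschitz derivative, where $\mathcal F$ is a separable Hilbert space. For a target $y^*$, let $R(y)=\frac12\|y-y^*\|^2$. The weights follow
$$\frac{dw}{dt}=-\frac1{\alpha^2}\nabla_wR(\alpha h(w)),\qquad w(0)=w_0. \tag{1}$$
Write $R_0=R(\alpha h(w_0))$. We allow $y^*$ to depend on $w_0$, which covers the practice of subtracting the initial output. Since the loss is nonnegative,
$$\int_0^T\|\dot w\|^2dt\le\frac{R_0}{\alpha^2},\qquad\text{and hence}\qquad\int_0^T\|\dot w\|\,dt\le\frac{\sqrt{TR_0}}{\alpha}. \tag{2}$$

**NTK approximation.** Let $\bar h(w)=h(w_0)+Dh(w_0)(w-w_0)$, and let $\bar w(t)$ solve (1) with $\bar h$ in place of $h$. The kernel at time $t$ is $K_t=Dh(w(t))Dh(w(t))^\top$. We study
$$\mathrm{Err}(T)=\sup_{0\le t\le T}\|\alpha h(w(t))-\alpha\bar h(\bar w(t))\|.$$

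**Proposition 1.1** (Theorem 1.2 of [1]). *If $Dh$ is Lipschitz on the ball $B(w_0,\rho)$ and $T\le\alpha^2\rho^2/R_0$, then $\mathrm{Err}(T)\le6\,\mathrm{Lip}(Dh)\,TR_0/\alpha$.*

### 1.2 Our results

Unless stated otherwise, $w_0\sim N(\mu,s^2I_p)$ with an arbitrary mean $\mu$, and $C,c>0$ are universal constants. Balls are open, and multilinear maps carry the operator norm.

**Theorem 1.2** (NTK approximation error at random initialization). *Let $h$ be a polynomial of degree at most $d$. Fix $T>0$, an integer $k\ge1$, and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds. If $K_0$ has at most $k$ eigenvalues larger than $1/T$, then for all $\alpha>0$ and all $y^*\in\mathcal F$,*
$$\mathrm{Err}(T)\le\frac{C\,kd}{\delta s}\cdot\frac{\sqrt T\,R_0}{\alpha}. \tag{3}$$

The number $k$ counts the directions that the kernel method has time to learn. One may always take $k=\min(p,\dim\mathcal F)$, but in ill-conditioned problems it can be far smaller. The bound contains no Lipschitz constant, smallest eigenvalue, parameter count or sample size.

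By (3), an error of $\sqrt{R_0}/3$ occurs under the eigenvalue hypothesis with probability at most $Ckd\sqrt{TR_0}/(s\alpha)$. This is tight in every parameter, even when the initial residual is fixed in advance.

**Theorem 1.3** (Converse to Theorem 1.2). *For any $k\ge1$, $d\ge2$ and $s,\alpha,T,R_0>0$, there are a polynomial $h:\mathbb R^k\to\mathbb R^k$ of degree at most $d$ and a vector $r_0$ with $\frac12\|r_0\|^2=R_0$ such that, for $w_0\sim N(0,s^2I_k)$ and $y^*=\alpha h(w_0)+r_0$,*
$$\mathbb P\Big(\mathrm{Err}(T)\ge\tfrac13\sqrt{R_0}\Big)\ge c\min\Big(1,\frac{kd\sqrt{TR_0}}{s\alpha}\Big).$$

**General models.** It is enough for the model to be close to a polynomial near $w_0$.

**Definition 1.4.** The model is *$(d,\ell,T)$-approximable at $w_0$* if it is $C^2$ on $B(w_0,\ell)$ and some polynomial $\tilde h$ of degree at most $d$ satisfies, on this ball,
$$\|Dh-D\tilde h\|\le T^{-1/2},\qquad\|D^2h-D^2\tilde h\|\le T^{-1/2}/\ell. \tag{4}$$

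**Theorem 1.5.** *Let $h$ be any model, and fix $d,\ell,T,k,\delta$. With probability at least $1-\delta$, the following holds. If $h$ is $(d,\ell,T)$-approximable at $w_0$ and $K_0$ has at most $k$ eigenvalues larger than $1/T$, then (3) holds for all $\alpha$ and $y^*$, with $s$ replaced by*
$$s_0=\min\Big(s,\ \frac{\ell}{4\sqrt p+4\sqrt{2\log(2/\delta)}}\Big).$$

Section 2 applies this to analytic and ReLU networks. For finite smoothness, it gives the exact exponent.

**Corollary 1.6.** *Let $q\ge2$ and $T\ge16$. If $h$ is $C^q$ with $\|D^qh\|\le1$, then with probability at least $1-\delta$,*
$$\mathrm{Err}(T)\le C_{p,q,s,\delta}\,T^{q/(2q-2)}R_0/\alpha\qquad\text{for all }\alpha,y^*.$$
*Conversely, for each $T\ge 16$ there is $h:\mathbb R\to\mathbb R$, with all derivatives up to order $q$ bounded by $1$, such that the following holds for $\mu=0$ with probability at least $1/3$: $\mathrm{Err}(T)\ge\sqrt{R_0}$ whenever $T^{q/(2q-2)}\sqrt{R_0}\ge100\alpha$.*

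**Non-random initialization.** Now fix a $C^3$ model, any point $w_0$, and a residual $r_0$, and set $y^*=\alpha h(w_0)+r_0$. Let $A=Dh(w_0)$ and $Q=D^2h(w_0)$. Let $P$ and $\pi$ be the orthogonal projections onto $(\operatorname{range}A)^\perp$ and $\ker A$. Define the matrix $S(r)$ by $\langle v,S(r)v'\rangle=\langle r,Q[v,v']\rangle$. On $\ker A$, put
$$L(z)=\tfrac12\big\|P\big(r_0-\tfrac12Q[z,z]\big)\big\|^2,\qquad H=\pi S(Pr_0)|_{\ker A},\qquad\zeta=\pi S(Pr_0)A^+r_0,$$
where $A^+$ is the pseudoinverse.

**Theorem 1.7** (Dynamics at the edge of lazy training). *Let $\lambda>0$ satisfy $H\preceq\lambda I$, and let $\xi$ be the projection of $\zeta$ onto $\ker(H-\lambda I)$. There is a unique solution of $Z'=-\nabla L(Z)$ with $e^{-\lambda\sigma}Z(\sigma)\to\xi/\lambda$ as $\sigma\to-\infty$. Write*
$$t=\frac{\alpha\log\alpha}{2\lambda}+\sigma\alpha.$$
*For every $\sigma_*\in\mathbb R$, as $\alpha\to\infty$, uniformly over $t\ge0$ with $\sigma\le\sigma_*$,*
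$$\alpha h(w(t))-\alpha\bar h(\bar w(t))=\tfrac12PQ[Z(\sigma),Z(\sigma)]+o(1).$$

So for a fixed model, the NTK approximation survives past every constant multiple of $\alpha$. If $\xi\ne0$, it fails in a window of width $O(\alpha)$ around $\alpha\log\alpha/(2\lambda)$. There the loss converges to $L(Z(\sigma))$, which is strictly below $L(0)$, the best loss of the linearized model.

**Comparison to [1].** The table lists the time horizons, for $R_0$ of order one.

| Model | Initialization | Horizon |
|---|---|---|
| Lipschitz derivative [1] | worst case | $\alpha$ |
| fixed $C^3$ model | singular, with $\xi\neq0$ | $\alpha\log\alpha/(2\lambda)$ |
| $C^q$ | Gaussian | $\alpha^{2-2/q}$ |
| analytic | Gaussian | $\alpha^2$, up to logarithms |
| degree $d$ | Gaussian | $(s\alpha/kd)^2$ |

Both randomness and extra smoothness are needed for a uniform improvement: the example in [1] is quadratic, and Corollary 1.6 gains nothing at $q=2$. For polynomial models the gain does not require bounded dimension. If the eigenvalues of $K_0$ are at most $j^{-b}$, $j=1,2,\dots$, then $k\le\lceil T^{1/b}\rceil$. For fixed $d$ and $s$, (3) then gives the horizon $\alpha^{2b/(b+2)}$, which exceeds $\alpha$ when $b>2$.

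### 1.3 Additional related literature

**Validity of the NTK approximation.** Proposition 1.1 is the best earlier bound we know for general models without a conditioning assumption. Theorems 2.4 and 2.5 of [2] treat infinite times when $Dh$ is surjective or has locally constant rank. The latter holds generically, but $\alpha$ must then be large in terms of the smallest positive singular value of $Dh(w_0)$. Our bounds are uniform in that quantity. A separate line of work lets the width of a specific architecture grow; see [3, 4], and [5, 6] for recent results.

Quadratic corrections to the NTK are studied in [7, 8], where randomization or regularization makes the quadratic term matter. In Theorem 1.7 plain gradient flow does so. The escape along a top eigenvector resembles the small-initialization analysis of [9].

**Sources of the techniques.** Our viewpoint is that of smoothed analysis [10]. The graph of a model appears in the geometry of nonlinear least squares [11], and comparing operators through their graphs is the classical gap metric [12]. One step of our proof borrows the elliptic projection from finite element theory [13].

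Our probabilistic tool is a strong anticoncentration inequality in the sense of Kane [14], whose rotation argument we use. Kelley and Meka [15] extended it to higher derivatives. The paper [16] treats Euclidean-valued polynomials by a mean-value argument and by stacking all derivatives into one vector. We use both devices to prove a version for arbitrary norms.

## 2 Application to neural networks

Let $f(w,x)$ be a network with inputs in a compact set $X$. For a probability measure $\nu$ on $X$, empirical or not, let $h(w)=f(w,\cdot)\in L^2(\nu)$.

**Corollary 2.1** (Analytic architectures). *Suppose that $f$ is real-analytic in $(w,x)$. There is $C'$, depending only on $f,X,\mu,s,\delta$, such that for every $\nu$ and $T\ge2$, with probability at least $1-\delta$,*
$$\mathrm{Err}(T)\le C'\sqrt T\,(\log T)\,R_0/\alpha\qquad\text{for all }\alpha,y^*.$$

This covers fully connected, convolutional, residual and attention networks of any depth, with activations such as tanh, sigmoid, softplus or GELU. The constant does not depend on the data, so the kernel may be arbitrarily ill-conditioned. The horizon is optimal up to logarithms already for one tanh neuron (Appendix E).

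For ReLU networks, by gradient flow we mean any continuous curve with nonincreasing loss that solves (1) wherever $h$ is smooth.

**Corollary 2.2** (ReLU networks). *Let $f$ be a fully connected ReLU network with biases. There is $C'$, depending only on $f,X,\mu,s,\delta$, such that for any $n$ inputs in $X$ and any $T$, with probability at least $1-\delta$, we have $\mathrm{Err}(T)\le C'n\sqrt TR_0/\alpha$ for all $\alpha,y^*$.*

Both corollaries are proved in Appendix E.

## 3 Proof ideas

### 3.1 Proof ideas for Theorem 1.2

**Proof of [1].** The residuals $r=y^*-\alpha h(w)$ and $\bar r=y^*-\alpha\bar h(\bar w)$ satisfy $\dot r=-K_tr$ and $\dot{\bar r}=-K_0\bar r$. The proof in [1] shows that changing $Dh$ by $\eta$ changes the solution operator by about $\eta\sqrt T$. By (2), $\eta$ is of order $\sqrt T/\alpha$, which gives $T/\alpha$.

**First attempt: relative perturbations.** In one dimension the kernel is $h'(w)^2$, and only its relative change matters. A polynomial has few zeros, so $|h''/h'|$ is typically $O(d/s)$ at a random point, however small $h'$ is. This suggests the rate $\sqrt T/\alpha$. In higher dimensions the argument breaks down, because a tiny rotation of a large eigendirection makes $K_t$ and $K_0$ incomparable as quadratic forms.

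**Second attempt: flatness of the graph.** We measure instead how fast the tangent plane to the graph of $\sqrt T\,h$ turns. Let $\Pi_T(w)$ be the orthogonal projection of $\mathbb R^p\oplus\mathcal F$ onto
$$\{(v,\sqrt T\,Dh(w)v):v\in\mathbb R^p\}.$$
Small rotations and small relative changes of singular values both move $\Pi_T$ only slightly.

**Definition 3.1.** The model is *$(\rho,T)$-flat at $w_0$* if, on $B(w_0,\rho)$, the map $Dh$ is locally Lipschitz and $\Pi_T$ is $(1/\rho)$-Lipschitz.

**Theorem 3.2** (Flatness implies the NTK approximation). *If $h$ is $(\rho,T)$-flat at $w_0$, then for all $\alpha$, all $y^*$ and all $t\in[T/4,T]$,*
$$\|\alpha h(w(t))-\alpha\bar h(\bar w(t))\|\le C\sqrt TR_0/(\alpha\rho).$$

We always have $\mathrm{Lip}(\Pi_T)\le\sqrt T\,\mathrm{Lip}(Dh)$, so the proof also recovers Proposition 1.1 up to its constant. At a random point, the factor $\sqrt T$ disappears. Write $\sigma_j(\cdot)$ for the $j$th largest singular value, taken to be zero beyond the rank.

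**Proposition 3.3** (Random points are flat). *Let $h$ be a polynomial of degree at most $d$. For all $\tau,\rho>0$ and $k\ge1$,*
$$\mathbb P\big(\sigma_{k+1}(\sqrt\tau Dh(w_0))\le2\text{ and }h\text{ is not }(\rho,\tau)\text{-flat at }w_0\big)\le Ckd\rho/s.$$

The idea is that a plane turns no faster than the relative change of its Plücker coordinates, which here are minors of $\sqrt\tau Dh$. When only $k$ singular values are large, minors of size at most $k+1$ suffice. These are polynomials of degree $O(kd)$, whatever the value of $\tau$.

*Proof of Theorem 1.2.* For $j\ge0$, let $\tau_j=4^{-j}T$ and $\rho_j=c\,2^{-j}\delta s/(kd)$. The eigenvalue hypothesis gives $\sigma_{k+1}(\sqrt{\tau_j}Dh(w_0))\le1$. For small $c$, the events in Proposition 3.3 have total probability at most $\delta$. Outside them, the hypothesis implies $(\rho_j,\tau_j)$-flatness for every $j$. Theorem 3.2 then gives the bound (3) on each interval $[\tau_j/4,\tau_j]$, and these intervals cover $(0,T]$. ∎

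Flatness also constrains other optimizers. On the same event, any short path with bounded loss ends near a function that the linearized model can express.

**Proposition 3.4.** *Let $h$ be $(\rho,T)$-flat at $w_0$, and suppose $\Delta=\sqrt{TR_0}/\alpha<\rho$. Let $w$ be the endpoint of any Lipschitz path from $w_0$ of length at most $\Delta$ along which the loss is at most $R_0$. Then some $\tilde w$ satisfies*
$$\|\tilde w-w\|\le6\Delta^2/\rho,\qquad\|\alpha h(w)-\alpha\bar h(\tilde w)\|\le6\sqrt{R_0}\,\Delta/\rho.$$

### 3.2 Proof ideas for Theorems 1.3 and 1.7

For Theorem 1.3, we apply a squared Chebyshev polynomial to each weight and couple the outputs so that they must all decrease together. Some weight typically starts within $s/(kd)$ of a zero, and its output cannot decrease past that zero. The linearized model does not see this obstruction.

For Theorem 1.7, the kernel phase moves the weights by about $1/\alpha$. This seeds an instability in $\ker A$ that grows like $e^{\lambda t/\alpha}$ and affects the output once it reaches size $\alpha^{-1/2}$.

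## 4 Discussion

For a fixed architecture at a random initialization, a small movement of the weights is enough to justify linearization, up to a logarithm for analytic models. The example of [1] shows that this is false at a worst-case initialization.

Our bounds concern the dependence on $\alpha$ and $T$, and they do not improve width bounds in the NTK parametrization. There $\alpha=\sqrt m$ and $s\approx m^{-1/2}$ at width $m$, so (3) is uninformative and Proposition 1.1 is the better estimate. By Theorem 1.3, improving the horizon in (3) requires information about the model beyond $k$ and $d$.

We have not determined whether the logarithm in Corollary 2.1 or the factor $\sqrt p$ in Theorem 1.5 is necessary. Our trajectory bounds are limited to gradient flow on the square loss. Does flatness also force SGD with a finite step size to track its linearization?

## A Proofs of Theorem 3.2 and Propositions 3.3 and 3.4

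### A.1 Notation and basic facts

For an operator $B:\mathbb R^p\to\mathcal F$, let $\Pi$ be the orthogonal projection onto its graph $\Gamma=\{(v,Bv)\}$. The orthogonal complement is $\Gamma^\perp=\{(-B^\top y,y)\}$. The upper left block of $\Pi$ is $(I+B^\top B)^{-1}$, and the lower right block of $I-\Pi$ is $(I+BB^\top)^{-1}$.

Suppose that $B$ depends on a real parameter. Differentiating $\Pi^2=\Pi$ shows that the symmetric operator $\Pi'$ maps $\Gamma$ into $\Gamma^\perp$ and $\Gamma^\perp$ into $\Gamma$. For $z=(v,Bv)$ with $v$ fixed, differentiating $\Pi z=z$ gives $\Pi'z=(I-\Pi)(0,B'v)$. Therefore
$$\|\Pi'\|=\sup_{v,y\ne0}\frac{|\langle y,B'v\rangle|}{\|(v,Bv)\|\,\|(B^\top y,y)\|}. \tag{5}$$

### A.2 Error bound in terms of the graph

**Theorem A.1.** *Let $B_t$, $t\in[0,1]$, be a Lipschitz family of operators. Put $K_t=B_tB_t^\top$ and $\varepsilon^2=\int_0^1\|\Pi_t'\|^2dt$. If $r'=-K_tr$ and $\bar r'=-K_0\bar r$ start from the same unit vector, then $\|r(t)-\bar r(t)\|\le C\varepsilon$ for $t\in[1/4,1]$.*

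*Proof.* **Step 1: a time-averaged bound.** Define
$$u(t)=\int_0^tB^\top r,\qquad f=r(0)-r,\qquad z=(u,f),\qquad n=(u',-r).$$
Define $\bar u,\bar f,\bar z,\bar n$ in the same way from $B_0$ and $\bar r$. Then
$$z'\in\Gamma_t,\qquad n\perp\Gamma_t,\qquad\bar z'\in\Gamma_0,\qquad\bar n\perp\Gamma_0.$$
Since $(\|r\|^2)'=-2\|u'\|^2$, we have $\|z\|\le3$, and likewise $\|\bar z\|\le3$. The spectral theorem gives $\|\bar u'\|\le t^{-1/2}$ and $\|\bar r'\|\le1/t$, so $\|\bar z'\|\le2/t$ and $\|\bar n\|\le2/\sqrt t$. By Cauchy–Schwarz, $\|\Pi_t-\Pi_0\|\le\varepsilon\sqrt t$.

Split $z-\bar z$ into its normal part $a=(a_1,a_2)=(I-\Pi_t)(z-\bar z)$ and its tangential part $(x,e)=\Pi_t(z-\bar z)$. Both vanish at $t=0$. We have
$$a'=-\Pi_t'(z-\bar z)+(\Pi_t-\Pi_0)\bar z',$$
so $\sup\|a\|\le\int_0^1\|a'\|\le6\varepsilon+4\varepsilon=10\varepsilon$.

Next, $\Pi_t(n-\bar n)=(\Pi_0-\Pi_t)\bar n$ has norm at most $2\varepsilon$. Since $(x,e)\in\Gamma_t$,
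$$\langle(x,e),n-\bar n\rangle\le2\varepsilon(\|x\|+\|e\|).$$
On the other hand, $n-\bar n=(u'-\bar u',f-\bar f)=(x'+a_1',e+a_2)$. Substituting gives
$$\tfrac12(\|x\|^2)'+\|e\|^2\le\|x\|(\|a'\|+2\varepsilon)+12\varepsilon\|e\|.$$
Let $M=\sup\|x\|$. Using $12\varepsilon\|e\|\le\frac12\|e\|^2+72\varepsilon^2$ and integrating,
$$\|x(t)\|^2+\int_0^t\|e\|^2\le24\varepsilon M+144\varepsilon^2.$$
Hence $M\le29\varepsilon$ and $\int_0^1\|e\|^2\le(29\varepsilon)^2$. Since $\bar r-r=e+a_2$, some $t_0\in[1/8,1/4]$ has $\|r(t_0)-\bar r(t_0)\|\le C\varepsilon$.

**Step 2: a pointwise bound.** Let $J_t=(I+K_t)^{-1}$. This is a block of $I-\Pi_t$, so $\int_0^1\|J_t'\|\le\varepsilon$. Define
$$g=(J_t-J_0)(I+K_0)\bar r.$$
On $[1/8,1]$, the vector $(I+K_0)\bar r$ and its derivative are bounded by a universal constant. So $\sup\|g\|+\int\|g'\|\le C\varepsilon$ on this interval.

By construction $(I+K_t)(\bar r+g)=(I+K_0)\bar r$, that is, $K_t(\bar r+g)=K_0\bar r-g$. Thus $v=r-\bar r-g$ satisfies
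$$v'=-K_tv+g-g'.$$
As $K_t\succeq0$, we get $\|v(t)\|\le\|v(t_0)\|+\int_{t_0}^1(\|g\|+\|g'\|)\le C\varepsilon$ for $t\ge t_0$. ∎

*Proof of Theorem 3.2.* If $\sqrt{TR_0}/\alpha\ge\rho$, the claim follows from $\|r\|,\|\bar r\|\le\sqrt{2R_0}$. Otherwise, (2) keeps the weights in $B(w_0,\rho)$ up to time $T$. Apply Theorem A.1 to $B_t=\sqrt T\,Dh(w(Tt))$, with the residuals divided by $\sqrt{2R_0}$. By flatness and (2),
$$\varepsilon^2\le\frac T{\rho^2}\int_0^T\|\dot w\|^2dt\le\frac{TR_0}{\alpha^2\rho^2}.\qquad∎$$

*Proof of Proposition 3.4.* Along the path, let $z=\big(\alpha(w-w_0)/\sqrt T,\ \alpha h(w)-\alpha h(w_0)\big)$ and $\Pi=\Pi_T(w)$. Then $\|z\|\le3\sqrt{R_0}$ and $\Pi z'=z'$, so $((I-\Pi)z)'=-\Pi'z$. The total variation of $\Pi$ is at most $\Delta/\rho$. At the endpoint, therefore,
$$\|(I-\Pi_T(w_0))z\|\le6\sqrt{R_0}\,\Delta/\rho.$$
Define $\tilde w$ by $\Pi_T(w_0)z=\big(\alpha(\tilde w-w_0)/\sqrt T,\ \alpha Dh(w_0)(\tilde w-w_0)\big)$, and compare the two components. ∎

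### A.3 Anticoncentration in an arbitrary norm

A polynomial takes values in the span of its coefficients, so the real normed spaces below may be assumed finite-dimensional.

**Lemma A.2.** *Let $F$ be a trigonometric polynomial of degree at most $N$ with values in a normed space, and suppose $\|F\|\ge1$ on $\mathbb R$. For $\theta$ uniform on $[0,2\pi]$ and $\lambda>0$,*
$$\mathbb P(\|F'(\theta)\|>\lambda\|F(\theta)\|)\le75N/\lambda.$$

*Proof.* Let $\mathcal P_y$ be the Poisson semigroup on periodic functions. On the upper half-plane, define the harmonic function
$$W(\theta+iy)=Ny+\mathcal P_y[\log\|F\|](\theta).$$
Let $f\not\equiv0$ be the composition of $F$ with a real linear functional of norm at most one. Since $e^{iNz}f(z)$ is a polynomial in $e^{iz}$, the logarithm of its modulus is subharmonic. Together with $|f(\bar z)|=|f(z)|$, this gives
$$|f(\theta\pm iy)|\le e^{W(\theta+iy)}. \tag{6}$$

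We claim that $W$ is nondecreasing in $y$. By factoring and reflecting roots, $|f(\theta)|=c_f\prod_j|1-b_je^{i\theta}|$, with at most $2N$ factors and $|b_j|\le1$. For $|a|\le1$ and $r=e^{-y}$,
$$|1-ra|^2-r|1-a|^2=(1-r)(1-r|a|^2)\ge0.$$
Therefore $\log|f(\theta)|\le Ny+\mathcal P_y[\log|f|](\theta)\le W(\theta+iy)$. Taking the supremum over $f$ gives $W(\theta)\le W(\theta+iy)$. Applying $\mathcal P_{y'}$ to this inequality proves the claim.

The function $G=\partial_yW+i\partial_\theta W$ is thus holomorphic with $\operatorname{Re}G\ge0$. As a function of $e^{iz}$, it is holomorphic on the unit disc and equals $N$ at the origin. Fix $y>0$ and consider two exceptional events.

- **$y|G(\theta+iy)|\ge1$.** The harmonic function $\operatorname{Re}\frac{yG}{1+yG}$ is nonnegative, is at least $1/2$ on this event, and has mean $\frac{yN}{1+yN}$. So the event has probability at most $2Ny$.
- **$W(\theta+iy)-W(\theta)\ge1$.** This difference is nonnegative with mean $Ny$. So the event has probability at most $Ny$.

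Take $\theta$ outside both events. The Borel–Carathéodory inequality on the disc of radius $y$ about $\theta+iy$ gives $|G|\le3/y$ on the concentric disc of radius $y/2$. Hence $W(\theta+t+iy)\le W(\theta)+5/2$ for real $|t|\le y/2$.

By (6) and monotonicity, $|f|\le e^{5/2}\|F(\theta)\|$ on the complex disc of radius $y/2$ about $\theta$. Cauchy's estimate, applied to every $f$, yields $\|F'(\theta)\|\le25\|F(\theta)\|/y$. Take $y=25/\lambda$. ∎

**Lemma A.3.** *Let $\Psi$ be a polynomial on $\mathbb R^p$ of degree at most $N$, with values in a normed space and $\|\Psi\|\ge1$. For any $\rho>0$, with probability at least $1-CN\rho/s$,*
$$\|D\Psi(w)\|\le\|\Psi(w)\|/\rho\qquad\text{for all }w\in B(w_0,\rho).$$

*Proof.* After an affine change of variables, $w_0=x\sim N(0,I)$. Put $\lambda=1/(3\rho)$ and $\Phi=(\lambda^{-j}D^j\Psi)_{0\le j\le N}$, normed by the maximum of its components.

Let $g$ be an independent standard Gaussian vector. For each $\theta$, the pair $(x\cos\theta+g\sin\theta,\,-x\sin\theta+g\cos\theta)$ has the law of $(x,g)$. Applying Lemma A.2 to $F(\theta)=\Phi(x\cos\theta+g\sin\theta)$ gives
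$$\mathbb P\big(\|D\Phi(x)g\|>\tfrac\lambda4\|\Phi(x)\|\big)\le300N/\lambda.$$
Given $x$, some norm-one functional of $D\Phi(x)g$ is a centered Gaussian with standard deviation $\|D\Phi(x)\|$. So $\|D\Phi(x)g\|\ge\frac12\|D\Phi(x)\|$ with conditional probability at least $1/2$. It follows that $\|D\Phi(x)\|\le\frac\lambda2\|\Phi(x)\|$ except with probability $600N/\lambda$.

This inequality reads
$$\max_{j\ge1}\lambda^{-j}\|D^j\Psi(x)\|\le\tfrac12\max_{j\ge0}\lambda^{-j}\|D^j\Psi(x)\|.$$
The right-hand maximum must then be attained at $j=0$, so $\|D^j\Psi(x)\|\le\lambda^j\|\Psi(x)\|$ for all $j$. For $\|v\|<\rho$, Taylor expansion gives
$$\|\Psi(x+v)\|\ge(2-e^{1/3})\|\Psi(x)\|,\qquad\|D\Psi(x+v)\|\le\lambda e^{1/3}\|\Psi(x)\|.$$
The ratio is at most $3\lambda=1/\rho$. ∎

### A.4 Proof of Proposition 3.3

**Plücker coordinates.** For a square matrix $M$ of size $k+1$, define
$$\psi(M)=\bigwedge_{i=1}^{k+1}(e_i,Me_i).$$
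This is a polynomial of degree at most $k+1$ in $M$, and $\|\psi(M)\|^2=\det(I+M^\top M)$. We claim that for any differentiable family $M$ and any $v,y$,
$$|\langle y,M'v\rangle|\le\|(v,Mv)\|\,\|(M^\top y,y)\|\,\frac{\|\psi(M)'\|}{\|\psi(M)\|}. \tag{7}$$

At the parameter value in question, normalize $z_1=(v,Mv)$ and $n=(-M^\top y,y)$ to be unit vectors. Complete $z_1$ to an orthonormal basis $z_i=(v_i,Mv_i)$ of the graph, and keep the $v_i$ fixed as the parameter varies. Then $z_1\wedge\dots\wedge z_{k+1}$ is a constant multiple of $\psi(M)$, and has norm one at this value. The inner product of its derivative with the unit vector $n\wedge z_2\wedge\dots\wedge z_{k+1}$ is $\langle n,z_1'\rangle=\langle y,M'v\rangle$. This proves (7).

**Compression to $k+1$ dimensions.** Let $B(w)=\sqrt\tau Dh(w)$, with singular values $\sigma_i$. Define
$$\Psi(w)=\big(\psi(UB(w)V)\big)_{U,V},$$
where $U:\mathcal F\to\mathbb R^{k+1}$ and $V:\mathbb R^{k+1}\to\mathbb R^p$ range over all linear maps of norm at most one. Give this family the supremum norm. Then $\Psi$ is a polynomial of degree at most $2kd$, and
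$$1\le\|\Psi\|^2\le\prod_{i\le k+1}(1+\sigma_i^2).$$

Fix $w$, a direction of differentiation, and vectors $v,y$. Choose a partial isometry $V$ whose range contains $v$ and the top $k$ right singular vectors of $B(w)$. Choose $U^\top$ likewise for $y$ and the left singular vectors. Then $M=UBV$ satisfies $\|\psi(M)\|^2\ge\prod_{i\le k}(1+\sigma_i^2)$ at $w$.

Apply (7) to the vectors $V^\top v$ and $Uy$. Its left side is $|\langle y,B'v\rangle|$, and the two vector norms are at most $\|(v,Bv)\|$ and $\|(B^\top y,y)\|$. By (5),
$$\|D\Pi_\tau(w)\|\le\sqrt{1+\sigma_{k+1}^2}\;\frac{\|D\Psi(w)\|}{\|\Psi(w)\|}. \tag{8}$$

**Conclusion.** By Lemma A.3, except with probability $Ckd\rho/s$, we have $\|D\Psi\|\le\|\Psi\|/(40\rho)$ on $B(w_0,\rho)$. Suppose this holds and $\sigma_{k+1}\le2$ at $w_0$.

Let $\eta=(1+\sigma_{k+1}^2)^{-1}$. If $k<p$, this is the $(k+1)$th smallest eigenvalue of the upper left block of $\Pi_\tau$. Otherwise it equals $1$. In either case it is a $1$-Lipschitz function of $\Pi_\tau$, and $\eta(w_0)\ge1/5$.

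Wherever $\eta\ge1/9$ in the ball, (8) gives $\|D\Pi_\tau\|\le3/(40\rho)$. Since $3/40<1/5-1/9$, the function $\eta$ cannot reach $1/9$ along any radius. So this bound on $D\Pi_\tau$ holds throughout $B(w_0,\rho)$, and $h$ is $(\rho,\tau)$-flat. ∎

## B Proof of Theorem 1.3

**The model.** Let $m=\lfloor d/2\rfloor$, and let $\phi\ge0$ be the square of the Chebyshev polynomial of degree $m$, so that $\phi(\cos\theta)=\cos^2m\theta$. Put $e=(1,\dots,1)/\sqrt k$ and
$$a=\frac1{48}\min\Big(\frac1k,\frac{m\sqrt{TR_0}}{s\alpha}\Big),\qquad\gamma=\frac{\sqrt{20}\,s}{ma\sqrt{kT}},\qquad M=ee^\top+4\sqrt k\,(I-ee^\top).$$
Take $h(w)=\gamma M\phi(w/s)$, with $\phi$ applied coordinatewise, and $r_0=-\sqrt{2R_0}\,e$.

**The event.** Let $x=w_0/s$ and $Y_i=m/|\phi'(x_i)|$. If $|x_i|>1$, then $Y_i\le1/2$. If $x_i=\cos\theta_i$ with $\theta_i\in[0,\pi]$, then $Y_i=\sin\theta_i/|\sin2m\theta_i|$. The density of $\theta_i$ is at most $0.4$ on $[0,\pi]$, and is bounded below on $[\pi/8,7\pi/8]$. It follows that $\mathbb P(Y_i>t)\le2/t$ for all $t>0$.

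Let $E_j$ be the event that $|x_j|\le1$, $\theta_j\in[\pi/8,7\pi/8]$ and $a/2\le|\cos m\theta_j|\le a$. The function $\cos m\theta$ has at least $m/3$ zeros in $[\pi/4,3\pi/4]$, and each contributes a set of angles of length at least $a/m$. So $\mathbb P(E_j)\ge ca$. On $E_j$,
$$\phi(x_j)\le a^2,\qquad\frac1{6a}<Y_j\le\frac2a.$$

Put $t=1/(6a)$. The tail bound gives
$$\mathbb P\Big(\sum_{i\ne j}Y_i^2>t^2\Big)\le k\,\mathbb E\min(Y_1^2/t^2,1)\le\frac{4k}t\le\frac12.$$
The events $F_j=E_j\cap\{\sum_{i\ne j}Y_i^2\le t^2\}$ are disjoint. By independence, their union has probability at least $cka/2$, which is of the required order. Assume that some $F_j$ occurs.

**The linearized model makes progress.** We have $\sum_iY_i^2\le5/a^2$ and $M^{-1}e=e$. Hence
$$\langle e,K_0^{-1}e\rangle=\frac{s^2}{\gamma^2km^2}\sum_iY_i^2\le\frac T4.$$
Since $\exp(-TK_0)\preceq(TK_0)^{-1}$, we obtain $\langle-e,\bar r(T)\rangle\le\frac14\sqrt{2R_0}$.

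**The model is blocked.** Write $\phi(w(T)/s)-\phi(x)=\beta e+v$ with $v\perp e$. Then
$$r(T)=r_0-\alpha\gamma(\beta e+4\sqrt k\,v).$$
The loss does not increase, so $\alpha\gamma\sqrt k\,\|v\|\le\frac14\sqrt{2R_0}$. Since $\phi\ge0$, coordinate $j$ gives $\beta/\sqrt k\ge-a^2-\|v\|$. Also
$$\alpha\gamma\sqrt k\,a^2=\frac{\sqrt{20}\,\alpha sa}{m\sqrt T}\le\tfrac14\sqrt{2R_0}.$$
Thus $\langle-e,r(T)\rangle=\sqrt{2R_0}+\alpha\gamma\beta\ge\frac12\sqrt{2R_0}$. The two residuals differ by at least $\frac14\sqrt{2R_0}\ge\frac13\sqrt{R_0}$. ∎

## C Proofs of Theorem 1.5 and Corollary 1.6

*Proof of Theorem 1.5.* Write $w_0=w_1+s_0g$, where $w_1\sim N(\mu,(s^2-s_0^2)I)$ and $g\sim N(0,I)$ are independent. By Gaussian concentration, $\|w_0-w_1\|\le\ell/4$ except with probability $\delta/2$.

Condition on $w_1$. If some polynomial of degree at most $d$ satisfies (4) on $B(w_1,\ell/2)$, fix one and call it $\tilde h$. Such a polynomial exists whenever $h$ is $(d,\ell,T)$-approximable at $w_0$ and $\|w_0-w_1\|\le\ell/4$. Its choice does not depend on $g$.

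Let $\tau_j=4^{-j}T$ and $\rho_j=c\,2^{-j}\delta s_0/(kd)\le\ell/4$. Apply Proposition 3.3 conditionally to $\tilde h$, with standard deviation $s_0$ and parameters $(8\rho_j,\tau_j)$. For small $c$, the exceptional events have total probability at most $\delta/2$.

Suppose that no exceptional event occurs and that the hypotheses hold at $w_0$. Put $B=\sqrt{\tau_j}Dh$ and $\tilde B=\sqrt{\tau_j}D\tilde h$. On $B(w_0,\rho_j)\subset B(w_1,\ell/2)$,
$$\|B-\tilde B\|\le1,\qquad\|DB-D\tilde B\|\le1/\ell.$$
In particular $\sigma_{k+1}(\tilde B(w_0))\le2$, so $\tilde h$ is $(8\rho_j,\tau_j)$-flat at $w_0$. Moreover, $\|(v,\tilde Bv)\|\le2\|(v,Bv)\|$, and similarly for the adjoints. By (5),
$$\|D\Pi\|\le4\|D\tilde\Pi\|+1/\ell\le1/\rho_j.$$
So $h$ is $(\rho_j,\tau_j)$-flat for all $j$. Theorem 3.2 finishes the proof as in Section 3.1. ∎

*Proof of Corollary 1.6.* Put $\ell=T^{-1/(2q-2)}$. The Taylor polynomial of degree $q-1$ shows that $h$ is $(q-1,\ell,T)$-approximable everywhere. Apply Theorem 1.5 with $k=p$.

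For the converse, take $h(w)=b^q\sin(w/b)$ with $b^{q-1}=4/\sqrt T\le1$. Then $TK_0=16\cos^2(w_0/b)$. Since $\mathbb E\cos^2(w_0/b)\ge1/2$, we have $TK_0\ge4$ with probability at least $1/3$.

On this event, the linearized output moves by at least $(1-e^{-4})\sqrt{2R_0}\ge1.38\sqrt{R_0}$. The true output moves by at most $2\alpha b^q\le32\alpha T^{-q/(2q-2)}\le0.32\sqrt{R_0}$. ∎

## D Proof of Theorem 1.7

Write $-\nabla L(z)=Hz+N(z)$, where $N(z)=-\frac12\pi S(PQ[z,z])z$ is cubic and $\langle z,N(z)\rangle\le0$. Set
$$\epsilon=\alpha^{-1/2},\qquad\tau=t/\alpha,\qquad m=\epsilon e^{\lambda\tau}=e^{\lambda\sigma}.$$
On the time interval in question, $\epsilon\le m\le m_*:=e^{\lambda\sigma_*}$. Primes denote derivatives in $\tau$, so that $w'=Dh(w)^\top r$.

Decompose $w-w_0=\epsilon z+\epsilon^2b$, with $z\in\ker A$ and $b\perp\ker A$. We work up to the first time at which $\|z\|=Mm$ or $\|b\|=M_1$, where
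$$M=\|\zeta\|/\lambda+1,\qquad M_1=2\|A^+r_0\|+\|A^+\|\|Q\|M^2m_*^2+1.$$
In this appendix, constants may depend on everything except $\alpha$ and $t$.

Since $\|w-w_0\|=O(\epsilon m)$ and $\|r\|\le\|r_0\|$, Taylor expansion gives
$$r=r_0-Ab-\tfrac12Q[z,z]+O(\epsilon m),$$
$$z'=\pi S(r)(z+\epsilon b)+O(\epsilon m^2),\qquad\epsilon^2b'=A^\top r+O(\epsilon m).$$
In particular, $z'=O(m)$.

**The fast variable.** Let $\beta=b-A^+(r_0-\frac12Q[z,z])$. Then $\epsilon^2\beta'=-A^\top A\beta+O(\epsilon m)$. The matrix $A^\top A$ is positive definite on $(\ker A)^\perp$, and $m$ is increasing. So for some $c>0$,
$$\|\beta\|\le\|A^+r_0\|e^{-ct}+O(\epsilon m).$$
For large $\alpha$, this keeps $\|b\|$ strictly below $M_1$. It also gives
$$r=P\big(r_0-\tfrac12Q[z,z]\big)+O(e^{-ct}+\epsilon m),\qquad b=A^+r_0+O(e^{-ct}+m^2). \tag{9}$$

**The slow variable.** Substituting (9) into the equation for $z$,
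$$z'=Hz+N(z)+\epsilon\zeta+E,\qquad E=O(me^{-ct}+\epsilon m^2).$$
Since $t=\tau/\epsilon^2$, the error term satisfies
$$\int_0^\tau e^{\lambda(\tau-u)}\|E(u)\|\,du=m(\tau)\int_0^\tau\frac{\|E(u)\|}{m(u)}\,du=O(\epsilon m(\tau)).$$
Using $\|z\|'\le\lambda\|z\|+\epsilon\|\zeta\|+\|E\|$, we get $\|z\|\le(\|\zeta\|/\lambda+O(\epsilon))m<Mm$ for large $\alpha$. So neither stopping condition occurs for $\sigma\le\sigma_*$.

**The limit.** Duhamel's formula gives
$$z(\tau)=\epsilon\int_0^\tau e^{Hu}\zeta\,du+\int_0^\tau e^{H(\tau-u)}N(z(u))\,du+O(\epsilon m).$$
For fixed $\sigma$, the first term tends to $e^{\lambda\sigma}\xi/\lambda$.

View $z$ as a function of $\sigma\in(-\infty,\sigma_*]$, extended by zero before training starts. These functions are uniformly Lipschitz and bounded by $Me^{\lambda\sigma}$, so they are precompact in the uniform norm. By dominated convergence, every limit satisfies
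$$Z(\sigma)=\frac{e^{\lambda\sigma}\xi}\lambda+\int_{-\infty}^\sigma e^{H(\sigma-u)}N(Z(u))\,du,\qquad Z=O(e^{\lambda\sigma}). \tag{10}$$

For two solutions of (10), the bounded function $\varphi=e^{-\lambda\sigma}\|Z_1-Z_2\|$ obeys $\varphi(\sigma)\le C\int_{-\infty}^\sigma e^{2\lambda u}\varphi(u)\,du$. By Grönwall's inequality it vanishes. So the limit is unique, and $z\to Z$ uniformly. Differentiating (10) shows that $Z$ solves the problem in the theorem. Conversely, Duhamel's formula, started at a time tending to $-\infty$, shows that any solution of that problem satisfies (10).

Finally, $\bar r=Pr_0+O(e^{-ct})$. By (9),
$$\alpha h(w)-\alpha\bar h(\bar w)=\bar r-r=\tfrac12PQ[z,z]+O(e^{-ct}+\epsilon).$$
This proves the theorem for $t\ge\sqrt\alpha$. For $t\le\sqrt\alpha$, the left side is $O(\epsilon)$ by Proposition 1.1, and $Z(\sigma)=O(\epsilon)$. ∎

## E Deferred details from Section 2

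*Proof of Corollary 2.1.* Choose a closed ball $\mathcal W$ that contains $w_0$ with probability at least $1-\delta/2$. By compactness, $f$ extends to a bounded holomorphic function on a complex neighborhood of $\mathcal W\times X$. So there are $M,\varrho>0$ such that, uniformly on $\mathcal W\times X$, we have $\|D_w^jf\|\le Mj!\varrho^{-j}$ and the Taylor series in $w$ converges to $f$ within radius $\varrho$. The same bounds hold for $h$, for every $\nu$.

Truncating at degree $d$ changes the first two derivatives by $O(d^22^{-d})$ within radius $\varrho/2$. Hence $h$ is $(d,\varrho/2,T)$-approximable on $\mathcal W$ with $d=O(\log T)$. Apply Theorem 1.5 with $k=p$ and failure probability $\delta/2$. ∎

*Sharpness of the horizon.* Take $f(w,x)=w_1\tanh(w_2x)$ with the single input $x=T^{-1/2}$. Let $\alpha=\sqrt T$ and $y^*=\alpha h(w_0)+1$. As $T\to\infty$, the flow in the time variable $t/T$ converges to gradient flow for the unscaled model $w_1w_2$, and the linearized flows converge likewise.

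If $w_1w_2>0$ initially, the limiting kernel $w_1^2+w_2^2$ has derivative $4w_1w_2r>0$. The residual then decays strictly faster than its linearization. So on an event of positive probability, $\mathrm{Err}(\alpha^2)$ has a positive limit.

*Proof of Corollary 2.2.* Each hidden preactivation is its own Gaussian bias plus a function of the other weights, so its density is at most $1/s$. Thus, with probability at least $1-\delta/2$, the point $w_0$ lies in a fixed ball and every hidden preactivation on every input has absolute value at least $c'/n$. Here $c'$, and $c''$ below, depend only on $f,X,\mu,s,\delta$.

The preactivations are Lipschitz in $w$ on bounded sets, uniformly over $X$. So their signs are constant on $B(w_0,c''/n)$, where $h$ is a polynomial of degree at most the number of layers. Apply Theorem 1.5 with $\ell=c''/n$, $k=p$ and failure probability $\delta/2$. Its proof uses equation (1) only inside this ball, and otherwise uses only that the loss does not increase. ∎
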